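# Sharp Guarantees for Forgiver-First Aggregation in Decentralized Learning of GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks which distribution a generative adversarial network (GAN) learns when $N$ clients with non-iid densities $p_i$ each train a discriminator and a server combines their judgments. Yonetani et al. proved that taking the largest judgment (Forgiver-First Update, F2U) has the unique global optimum $p_{\max}=\frac1Z\max_i p_i$. They left its softmax relaxation (Forgiver-First Aggregation, F2A), which often works better, without a guarantee. We extend their theorem to F2A for arbitrary client densities and prove matching lower bounds. Let $H=2+\log(N/Z)$. With a fixed softmax parameter $\lambda$, the worst-case total variation distance from the global optimum to $p_{\max}$ has order $\min\{\sqrt{ZH/\lambda},\,ZH^2/\lambda\}$. The case $\lambda=\infty$ is the F2U theorem. When $\lambda$ is learned with the penalty $\beta\lambda^2$, as F2A prescribes, the order is $(\beta Z^4H^2)^{1/3}$, which gains a factor of up to $H$ over a comparable fixed parameter. The lower bounds hold for $4/3\le Z\le 2N/3$ whenever these rates are below an absolute constant. We also show that F2A loses no class if $\lambda>\log((N-1)Z)$, and that this threshold cannot be lowered by $3$.

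## 1. Introduction

Data that would be valuable for training a generative model are often held by parties who cannot pool them. GANs [4] suit this situation, because each client can keep a discriminator next to its data and report only its judgments of generated samples [5]. When the clients hold different classes, the rule that combines those judgments decides what the generator learns.

We study the two rules of Yonetani, Takahashi, Hashimoto and Ushiku [11]: i) **F2U**, which takes the maximum of the judgments, and ii) **F2A**, which takes a softmax-weighted average with a trainable parameter $\lambda$. Their main result, Theorem 2 of [11], states that with optimal discriminators the least-squares objective of F2U is minimized exactly at $p_{\max}\propto\max_i p_i$. This density contains every class that any client owns.

However, the theorem covers only the endpoint $\lambda=\infty$, while most of the best non-iid results in [11] come from F2A. The proof writes the objective as an $f$-divergence from $p_{\max}$. For finite $\lambda$ this is no longer possible, since the objective depends on every $p_i$ separately.

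We close this gap with **upper and lower bounds that match up to absolute constants**. Write $Z=\int\max_i p_i$ and $H=2+\log(N/Z)$. Theorems 5 and 7 give the last two rows below.

| Rule | Worst-case total variation distance from the optimum to $p_{\max}$ |
|---|---|
| F2U [11] | $0$ |
| F2A, fixed $\lambda$ | $\Theta\big(\min\{\sqrt{ZH/\lambda},\ ZH^2/\lambda\}\big)$ |
| F2A, learned $\lambda$ | $\Theta\big((\beta Z^4H^2)^{1/3}\big)$ |

The upper bounds need no assumption on the densities or the dimension. The key observation is that the slope of the softmax error in the generator's density is controlled by the error itself and its slope in $\lambda$. Learning $\lambda$ keeps the latter slope small.

We also give a **threshold for keeping all classes** (Theorem 6 and Proposition 8). Finally, we show that no twice continuously differentiable rule that preserves unanimous judgments can be exact (Proposition 9).

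### Related Work

MD-GAN [5] introduced client-side discriminators for iid data, and GMAN [3] used a trainable softmax over discriminator losses. FedGAN [8] instead averages parameters and studies the resulting dynamics. The closest later guarantee is that of UA-GAN [12], which averages the discriminators' odds and learns a mixture of the $p_i$. That work also bounds the effect of multiplying the odds by a factor $\xi(x)$ uniformly close to $1$. The bound does not cover F2A, whose distortion depends on the generator and is not uniformly small. We know of no earlier guarantee for the optimum of F2A.

The softmax-weighted average is called the Boltzmann operator in reinforcement learning [1, 10], and it lies within $(\log N)/\lambda$ of the maximum [7]. Combining this fact with a comparison of objective values gives only the rate $\lambda^{-1/2}$, whereas the true rate for large $\lambda$ is $\lambda^{-1}$. Our examples use one leading client and many tied followers. This configuration is known to maximize the heat capacity of a finite system [9]. Our existence proof uses the classical multiplier method for non-convex integral problems [2].

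## 2. Preliminaries

**Problem Setting.** There are $N\ge2$ clients with probability densities $p_1,\dots,p_N$ on $\mathbb R^n$. Put
$$p=p_{\max}=\frac1Z\max_i p_i,\qquad Z=\int\max_i p_i\,dx\in[1,N],\qquad H=2+\log\frac NZ .$$
The generator ranges over all densities $q$, and $\mathrm{TV}(q,p)=\frac12\int|q-p|$. The symbols $\mathbb E$ and $\mathbb P$ refer to $x\sim p$. The positive constants $c,C$ and the constants in $O(\cdot)$ are absolute and may change between occurrences.

**Generative Adversarial Networks.** As in [11], each discriminator is optimal for the current generator. For both the least-squares loss [6] and the cross-entropy loss [4], this means
$$D_i^*=\frac{p_i}{p_i+q}.$$
We set $D_i^*=0$ wherever $p_i=0$. The main text treats the least-squares loss, and Appendix B treats the standard GAN.

**Decentralized Learning of GANs.** For $0\le\lambda<\infty$, the server forms
$$D_\lambda=\sum_i S_iD_i^*,\qquad S_i=\frac{e^{\lambda D_i^*}}{\sum_j e^{\lambda D_j^*}},$$
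and we set $D_\infty=\max_iD_i^*$. Fix $\gamma\in[0,1]$ and define
$$\mathcal L_\lambda(q)=\frac12\int(\gamma p+q)(1-D_\lambda)^2\,dx. \tag{1}$$
Theorem 2 of [11] concerns $\gamma=1$ and $\lambda=\infty$. The F2A objective of [11] omits the real-data term, so it has $\gamma=0$. We consider two settings, each with its own accuracy parameter $\delta$.

- *Fixed $\lambda\in(0,\infty]$.* Minimize $\mathcal L_\lambda(q)$ over $q$. Put $\delta=ZH/\lambda$.
- *Learned $\lambda$.* Given $\beta>0$, minimize $\mathcal L_\lambda(q)+\beta\lambda^2$ over $q$ and $\lambda\in[0,\infty)$. Put $\delta=(\beta Z^4H^2)^{1/3}$.

In both settings let $\Lambda=ZH/\delta$, so that $\Lambda=\lambda$ in the first. Global minimizers exist (Appendix A). Our question is: *how far from $p_{\max}$ can they be?*

## 3. Proposed Analysis

We first i) make the F2U theorem quantitative, and then ii) control the additional error of F2A.

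### 3.1 Forgiver-First Update

At a point with $p(x)>0$, write $r_i=p_i/(Zp)\in[0,1]$ and $s=q/p$. Then $\max_i r_i=1$ and $\mathbb E\sum_i r_i=N/Z$. Define
$$u_i=1-D_i^*=\frac{s}{s+Zr_i},\qquad u=\min_i u_i=\frac s{s+Z},\qquad U=1-D_\lambda,\qquad g=U-u\ge0,$$
with $u_i=1$ if $r_i=0$. Define also
$$F=Z^2(\gamma+s)U^2,\qquad f=Z^2(\gamma+s)u^2,\qquad R=F-f=Z^2(\gamma+s)\,g\,(u+U)\ge0 .$$
For each $x$ we regard these as functions of a variable $s\ge0$, and a prime denotes $\partial_s$. Inside $\mathbb E$ they are evaluated at $s(x)$ unless another argument is shown. The function $f$ does not depend on $x$.

Let $q_0=\int_{\{p=0\}}q$, and put
$$\Delta=2Z^2\mathcal L_\lambda(q)-f(1)=\mathbb EF+Z^2q_0-f(1),\qquad \Omega=\{p>0,\ \tfrac12\le s\le\tfrac32\}.$$
For $q=p$ we have $\Delta=\mathbb ER(1)$.

**Lemma 1.** *For every density $q$ and every $\lambda\in[0,\infty]$,*
$$\mathbb ER\le\Delta,\qquad \int_{\Omega^c}|q-p|\le56\Delta,\qquad \mathrm{TV}(q,p)\le7\sqrt\Delta .$$

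*Proof.* Extending the computation in [11] from $\gamma=1$, we find
$$f''(s)=\frac{2\gamma+(6-4\gamma/Z)s}{(1+s/Z)^4}\ge0,\qquad \tfrac1{14}\le f''\le11\ \text{ on }[\tfrac12,\tfrac32]. \tag{2}$$
Let $b(s)=f(s)-f(1)-f'(1)(s-1)$. By (2), $b(s)\ge(s-1)^2/28$ on $[\frac12,\frac32]$. By convexity, $b(s)\ge|s-1|/56$ outside that interval. In particular, $Z^2-f'(1)=\lim_{s\to\infty}b(s)/s\ge1/56$.

Since $\mathbb E(s-1)=-q_0$,
$$\Delta=\mathbb E\,b(s)+\big(Z^2-f'(1)\big)q_0+\mathbb ER. \tag{3}$$
All three terms are nonnegative, and the first two claims follow. Cauchy–Schwarz gives $\int_\Omega|q-p|\le\sqrt{28\Delta}$, so $\mathrm{TV}(q,p)\le28\Delta+\sqrt{7\Delta}$. This proves the last claim for $\Delta\le1/49$. For larger $\Delta$ it is trivial. ∎

When $\lambda=\infty$ we have $R=0$, so Lemma 1 gives
$$\mathcal L_\infty(q)-\mathcal L_\infty(p)\ge \frac{\mathrm{TV}(q,p)^2}{98Z^2}.$$
Thus $p$ is the unique minimizer for F2U.

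### 3.2 Forgiver-First Aggregation

For finite $\lambda$, the weights satisfy $S_i\propto e^{-\lambda u_i}$. Let $V=\sum_iS_i(u_i-U)^2$. As noted in [11], $\partial_\lambda U=-V$. We therefore set
$$\nu=-\partial_\lambda F=2Z^2(\gamma+s)UV\ge0 .$$

**Lemma 2.** *For finite $\lambda$ and $s>0$, we have $|sR'|\le3R+\lambda\nu$.*

*Proof.* We have $su_i'=u_i(1-u_i)$, so $su_i'-su_j'=(u_i-u_j)(1-u_i-u_j)$. Differentiating the weights gives
$$U'=\sum_iS_iu_i'-\lambda\sum_{i<j}S_iS_j(u_i-u_j)(u_i'-u_j').$$
Hence
$$sg'=\sum_iS_i(u_i-u)(1-u_i-u)-\lambda\sum_{i<j}S_iS_j(u_i-u_j)^2(1-u_i-u_j). \tag{4}$$
Since $|1-u_i-u_j|\le1$, it follows that $|sg'|\le g+\lambda V$. Next,
$$sR'=Z^2\Big\{sg(u+U)+2(\gamma+s)\big[u(1-u)g+U\,sg'\big]\Big\}. \tag{5}$$
The first term contributes at most $R$. The second contributes at most $2R+\lambda\nu$ in absolute value. ∎

At a minimizer, this inequality yields a bound that is linear in $\Delta$.

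**Lemma 3.** *If $\lambda<\infty$ and $q$ minimizes $\mathcal L_\lambda$, then $f'+R'$, evaluated at $s(x)$, is constant a.e. on $\Omega$. Moreover,*
$$\mathrm{TV}(q,p)\le140\Delta+28W,\qquad\text{where } W=\lambda\,\mathbb E[\nu\mathbf 1_\Omega].$$

*Proof.* If $\mathbb P(\Omega)=0$, Lemma 1 suffices. Otherwise, let $\psi$ be bounded, supported on $\Omega$, and satisfy $\mathbb E\psi=0$. Then $q+\varepsilon\psi p$ is a density for small $|\varepsilon|$. The derivative $F'$ is bounded on $[\frac14,2]$ uniformly in $x$, so differentiating in $\varepsilon$ gives $\mathbb E[\psi F']=0$. This proves the first claim.

By (2), for almost all $x,\tilde x\in\Omega$,
$$|s(x)-s(\tilde x)|\le14\big(|R'_x|+|R'_{\tilde x}|\big),$$
where $R'_x$ is the derivative at $x$ evaluated at $s(x)$. Let $\bar s=\mathbb E[s\mid\Omega]$. Averaging over both points and using Lemmas 1 and 2 gives
$$\mathbb E\big[|s-\bar s|\mathbf 1_\Omega\big]\le28\,\mathbb E\big[|R'|\mathbf 1_\Omega\big]\le56(3\Delta+W).$$
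Both densities have mass one, so $\mathbb P(\Omega)|\bar s-1|\le\int_{\Omega^c}|q-p|\le56\Delta$. Altogether,
$$\int|q-p|\le56(3\Delta+W)+112\Delta. \qquad∎$$

Next we estimate $R$ and $\nu$. The factor $H$ replaces $\log N$ because only about $N/Z$ clients compete at a typical point.

**Lemma 4.** *Let $0<\delta\le1$ and $\lambda=ZH/\delta$. Then $\mathbb ER(1)\le70\delta$. For every measurable $s(\cdot)$ with values in $[\frac12,\frac32]$, we also have $\lambda\,\mathbb E\nu\le813H\delta$.*

*Proof.* Let
$$y_i=\lambda(u_i-u)=\lambda\,\frac{sZ}{s+Z}\cdot\frac{1-r_i}{s+Zr_i}.$$
We have $\lambda\ge Z$ and $sZ/(s+Z)\ge\frac13$. If $r_i<\frac12$, then $1/y_i\le9(r_i+1/Z)$. Using $e^{-y/2}\le1/y$, we get
$$e^{-y_i/2}\le9(r_i+1/Z).$$
This inequality is trivial for $r_i\ge\frac12$. Some $y_j$ is zero, so $S_i\le e^{-y_i}$. Therefore
$$\mathbb E\sum_iS_ie^{y_i/2}\le18N/Z.$$

For $k=1,2,3$, the function $(2+\log t)^k$ is increasing and concave on $t\ge1$. Jensen's inequality gives
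$$\mathbb E\sum_iS_i(2+y_i/2)^k\le(H+\log18)^k\le(5H/2)^k .$$
Thus $M_k=\sum_iS_i\big(Z(u_i-u)\big)^k$ satisfies
$$\mathbb EM_k\le(5\delta)^k,\qquad k=1,2,3. \tag{6}$$

Now $Zu\le s$, $Zg=M_1$ and $Z^2V\le M_2$. Hölder's inequality gives $M_1^2\le M_2$ and $M_1M_2\le M_3$. Consequently,
$$R(1)\le4M_1+2M_2\quad(\text{at }s=1),\qquad \lambda\nu\le\frac{5H}\delta\Big(\frac32M_2+M_3\Big).$$
Both claims follow from (6). ∎

**Theorem 5.** *For all client densities and all $\gamma\in[0,1]$, every global minimizer satisfies*
$$\mathrm{TV}(q,p_{\max})\le\begin{cases}C\min\Big\{\sqrt{ZH/\lambda},\ ZH^2/\lambda\Big\}&\text{for fixed }\lambda\in(0,\infty],\\[4pt] C\,(\beta Z^4H^2)^{1/3}&\text{for learned }\lambda.\end{cases}$$

*Proof.* The two bounds equal $C\min\{\sqrt\delta,H\delta\}$ and $C\delta$. They are trivial for $\delta>1$, and Section 3.1 covers $\lambda=\infty$. So let $0<\delta\le1$.

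For fixed $\lambda$, comparison with $p$ and Lemma 4 give $\Delta\le70\delta$. Applying Lemma 4 to the function equal to $s$ on $\Omega$ and to $1$ elsewhere gives $W\le813H\delta$. Lemma 1 now yields $C\sqrt\delta$, and Lemma 3 yields $CH\delta$.

For learned $\lambda$, note that $Z^2\beta=\delta/\Lambda^2$. The pair $(q,\lambda)$ therefore minimizes $\Delta+2\delta(\lambda/\Lambda)^2$. Comparison with $(p,\Lambda)$ gives
$$\Delta+2\delta(\lambda/\Lambda)^2\le72\delta,\qquad\text{and hence}\qquad\lambda\le6\Lambda. \tag{7}$$
The right derivative of the objective in $\lambda$ is nonnegative. We may differentiate under $\mathbb E$ because $\nu\le2Z^2(1+s)$. Thus
$$\mathbb E\nu\le4\delta\lambda/\Lambda^2. \tag{8}$$
It follows that $W\le4\delta(\lambda/\Lambda)^2$. Since $q$ minimizes $\mathcal L_\lambda$, Lemma 3 and (7) give $\mathrm{TV}(q,p)\le140\cdot72\,\delta$. ∎

A small total variation distance still allows a rare class to disappear. A logarithmic value of $\lambda$ rules this out for the F2A objective.

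**Theorem 6.** *Let $\gamma=0$ and $\log((N-1)Z)<\lambda<\infty$. Every minimizer $q$ of $\mathcal L_\lambda$ satisfies $\{q>0\}=\bigcup_i\{p_i>0\}$ up to a null set.*

*Proof.* By Lemma 10 in Appendix A, $q_0=0$, and there is a constant $\kappa$ such that $s(x)$ minimizes $s(Z^2U^2-\kappa)$ over $s\ge0$ for a.e. $x$. The minimum is at most $0$. Since $s(x)\ge1$ with positive probability,
$$\kappa\ge Z^2u(1)^2=\frac{Z^2}{(1+Z)^2}.$$
At $s=0$, each $u_i$ is $0$ or $1$, and at least one is $0$. Hence
$$U(0)\le\frac{(N-1)e^{-\lambda}}{1+(N-1)e^{-\lambda}}<\frac1{1+Z}.$$
By continuity, $s(Z^2U^2-\kappa)<0$ for small $s>0$. So $s=0$ is never a minimizer. ∎

## 4. Worst-Case Examples

We now construct client data on which the bounds of Section 3 are attained.

### 4.1 Client Data

Fix $N\ge2$ and $Z\in[\frac43,\frac{2N}3]$. For a parameter $\rho\in[0.9,1)$, set
$$t=\frac NZ-1,\qquad K=\lceil4t/3\rceil,\qquad\theta=\frac t{K\rho}.$$
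Since $\frac12\le t\le\frac{3N}4-1$, we have
$$1\le K\le N-1,\qquad \tfrac3{10}\le\theta\le\tfrac56,\qquad H-3\le\log K\le H. \tag{9}$$

Take disjoint unit cubes $A_j,B_j$, indexed by $j$ modulo $N$, with unions $A$ and $B$. Let $p=(1-\theta)/N$ on $A$, $p=\theta/N$ on $B$, and $p=0$ elsewhere. Define $p_i=Zr_ip$ as follows.

- On $A_j$, the *leader* $j$ has $r_j=1$. All other clients are *absent*, meaning $r_i=0$.
- On $B_j$, the leader $j$ has $r_j=1$ and the *followers* $j+1,\dots,j+K$ have $r_i=\rho$. The rest are absent.

Then $\int p_i=Z(1+\theta K\rho)/N=1$ and $\max_ip_i=Zp$. So the family has the prescribed $Z$, and $\mathbb P(A),\mathbb P(B)\ge\frac16$.

Let $v=s/(s+Z\rho)$ be a follower's value of $u_i$, and let $d=v-u$. For $s\in I=[0.9,1.1]$, the bounds $Z\ge\frac43$ and $\rho\ge0.9$ give
$$u\le\tfrac12,\qquad\tfrac12\le Zu\le1.1,\qquad sd'=(1-u-v)d,\qquad\tfrac1{15}\le1-u-v\le1. \tag{10}$$
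In particular, $d$ increases and $d/s$ decreases on $I$. At any given $s\in I$, the value $Zd$ exceeds $1/40$ when $\rho=0.9$ and tends to $0$ as $\rho\to1$. We can therefore choose $\rho$ to give it any value in $(0,1/40]$.

Let $\pi_L,\pi_F,\pi_0$ be the total softmax weights of the leader, the followers and the absent clients. Then
$$g=\pi_Fd+\pi_0(1-u),$$
with $\pi_F=0$ on $A$ and $\pi_F=Ke^{-\lambda d}\pi_L$ on $B$.

On $I$ we have $\pi_0\le Ne^{-\lambda/2}$. Since $ZN\le e^{2ZH}$ and $1+\lambda\le4e^{\lambda/4}$, we get $Z(1+\lambda)\pi_0\le4e^{2ZH-\lambda/4}$. As $ZH\ge2$, it follows that for all $\delta$ below an absolute constant,
$$\lambda\ge\sqrt\delta\,\Lambda=\frac{ZH}{\sqrt\delta}\quad\Longrightarrow\quad Z(1+\lambda)\pi_0\le\delta^3\ \text{ on }I. \tag{11}$$

### 4.2 Results

**Comparison with the Upper Bounds.** Both rates in Theorem 5 are attained.

**Theorem 7.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $N\ge2$, $Z\in[\frac43,\frac{2N}3]$, $\gamma\in[0,1]$ and $0<\delta\le\delta_0$. In each setting, there are $N$ client densities with $\int\max_ip_i=Z$ for which every global minimizer satisfies*
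$$\mathrm{TV}(q,p_{\max})\ge\begin{cases}c\min\{\sqrt\delta,H\delta\}&\text{for fixed }\lambda,\\ c\,\delta&\text{for learned }\lambda.\end{cases}$$

*Proof.* Throughout, $\delta_0$ is sufficiently small. Steps 1 and 2 prove the bound $c\delta$ in both settings. Step 3 improves it for fixed $\lambda$ and large $H$.

*Step 1: the error has positive slope on $B$.* Choose $\rho$ so that $Zd(1.1)=\delta/100$. By (10), $\delta/125\le Zd\le\delta/100$ on $I$.

Consider any global minimizer. In both settings $\lambda\le6\Lambda$, using (7) in the learned one. So $y=\lambda d\le0.06H$. Since $K\ge\max\{1,e^{H-3}\}$, we obtain $e^y/K\le2$ and $ye^y/K\le1$. On $B$ this gives $\pi_L\le\frac23$ and $y\pi_L\le1$. In particular, $g\ge(1-\pi_L)d\ge d/3$.

In the second sum of (4), a pair involving an absent client has $1-u_i-u_j\le0$, so its contribution to $sg'$ is nonnegative. Dropping those pairs gives
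$$sg'\ge\pi_Fd\,(1-u-v)(1-y\pi_L)-u\,\pi_0(1-u)\ge-ug.$$
Insert this into (5) and use $u\le U\le1$:
$$sR'\ge2Z^2ug\,[s-(1+s)u]=2Z^2ug\,\frac{s(Z-1)}{s+Z}\ge\frac s4(Zu)(Zg).$$
Therefore
$$R'\ge Zd/24\ge\delta/3000\qquad\text{on }B\text{, for all }s\in I. \tag{12}$$

*Step 2: the region $A$ cannot balance this slope.* Let $\eta=10^{-6}\delta$, and suppose that $\mathrm{TV}(q,p)\le\eta/100$. Let $A^*$ and $B^*$ be the parts of $A$ and $B$ where $|s-1|\le\eta$. By Markov's inequality, each has probability at least $\frac16-\frac1{50}>\frac17$.

Lemma 3, (2) and (12) give $R'\ge\delta/3000-22\eta$ a.e. on $A^*$. By Lemma 2,
$$3R+\lambda\nu\ge\delta/5000\qquad\text{a.e. on }A^*. \tag{13}$$
On $A$, the $u_i$ take only the values $u$ and $1$. Thus $V=g(1-U)$, and
$$(1-U)R\le\nu\le2R. \tag{14}$$
If $\lambda\ge\sqrt\delta\,\Lambda$, then (11) and (14) make the left side of (13) $O(\delta^3)$, a contradiction. This case includes the fixed setting.

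Otherwise $\lambda$ is learned and $\lambda<\sqrt\delta\,\Lambda$. By (8) and $1/\Lambda\le\delta$, we have $(1+\lambda)\mathbb E\nu\le8\delta^2$. By (7) and Lemma 1, $\mathbb ER\le72\delta$. Markov's inequality shows that, outside a set of probability at most $\frac1{10}$,
$$(1+\lambda)\nu\le160\delta^2\qquad\text{and}\qquad R\le1440\delta.$$
Both bounds therefore hold on a subset of $A^*$ of positive probability. There $g=O(\delta)$, because $R\ge0.9Zg$ by (10). So $1-U\ge\frac14$, and (14) gives $R\le4\nu$. The left side of (13) is then $O(\delta^2)$, again a contradiction. Hence $\mathrm{TV}(q,p)\ge10^{-8}\delta$.

*Step 3: fixed $\lambda$ and large $H$.* Let $H_0\ge6$ and $a\in(0,1]$ be absolute constants chosen below. For $H<H_0$, Step 2 already proves the theorem. For $H\ge H_0$, redefine
$$\eta=a\min\{\sqrt\delta,H\delta\},\qquad\tau=\min\{1,H\eta\},\qquad s_1=1+\eta,\qquad s_2=1+2\eta.$$
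Choose a new $\rho$ so that $\lambda d(s_1)=\log K$. This is possible because, by (9), it requires $Zd(s_1)\in[\delta/2,\delta]$. For small $\delta_0$, we have $[1-4\eta,1+2\eta]\subset I$. Define
$$w(s)=\frac1{1+e^{\lambda d(s)}/K},\qquad\Phi(s,w)=(\gamma+s)\,wZd\,(2Zu+wZd).$$

On $B$ we have $\pi_F=(1-\pi_0)w(s)$. So (11) gives, uniformly for $s\in I$,
$$R(s)=\Phi(s,w(s))+O(\delta^3)\ \text{ on }B,\qquad R(s)=O(\delta^3)\ \text{ on }A.$$
By (10), $\partial_w\Phi\ge c\delta$ and $|\partial_s\Phi|\le C\delta$ on $I\times[0,1]$.

If $|s-1|\le\eta$, then $w(s)\ge w(s_1)=\frac12$. On the other hand, (10) and $\log K\ge H/2$ give $\lambda d(s_2)-\log K\ge H\eta/33$. Hence $w(s_2)\le\frac12-c\tau$. It follows that
$$R(s_2)-R(s)\le-c\delta\tau+C(\delta\eta+\delta^3)\qquad\text{on }B\text{, for }|s-1|\le\eta. \tag{15}$$

Suppose that a minimizer has $|s-1|\le\eta$ on subsets $A'\subset A$ and $B'\subset B$ of positive probability. After shrinking one of them, both have the same probability $m>0$. Raise $s$ to $s_2$ on $B'$, and lower $s$ on $A'$ by the constant $\mathbb E[s_2-s\mid B']\le3\eta$. The result is again a density.

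The new values of $b(s)$ on these sets are $O(\eta^2)$ by (2), and the old values were nonnegative. By (3) and (15), the change in $\Delta$ is at most
$$m\big[-c\delta\tau+C(\eta^2+\delta\eta+\delta^3)\big],$$
where $c$ and $C$ do not depend on $a$ or $H_0$. The definitions of $\eta$ and $\tau$ give
$$\eta^2\le a\,\delta\tau,\qquad\delta\eta\le\max\{\eta,1/H\}\,\delta\tau,\qquad\delta^3\le(\delta/a)\,\delta\tau .$$
Choose $a$ small, then $H_0$ large and $\delta_0$ small. The change is then negative, which contradicts minimality.

Thus $|s-1|>\eta$ a.e. on $A$ or a.e. on $B$. In either case $\mathrm{TV}(q,p)\ge\eta/12$. ∎

**Effect of Learning the Aggregation Parameter.** In the range of Theorem 7, take the learned setting with $\delta\le H^{-2}$. The learned parameter never exceeds $6\Lambda$, and the error is $O(\delta)$. Fixing $\lambda=6\Lambda$ instead has a worst-case error of order $H\delta$. For bounded $Z$, learning $\lambda$ therefore saves a factor of order $\log N$.

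**Loss of a Rare Class.** The threshold in Theorem 6 cannot be lowered by $3$.

**Proposition 8.** *Let $\gamma=0$, let $Z\ge3$ be an integer, and let $N=1+k(Z-1)$ for a sufficiently large integer $k$. For $\lambda=\log((N-1)Z)-3$, there are client densities with $\int\max_ip_i=Z$ such that every minimizer of $\mathcal L_\lambda$ vanishes a.e. on $\{p_1>0\}$.*

*Proof.* Take $Z$ class densities with disjoint supports, and give each client a single class. Client 1 alone owns the first class, and each other class is shared by $k$ clients. Let $\kappa$ be as in Lemma 10.

The shared classes have probability at least $\frac23$, so $s\le2$ on a part of them with positive probability. There
$$F(3)-3\kappa\ge F(s)-\kappa s\ge-\kappa s,$$
which implies $\kappa\le F(3)=3Z^2U(3)^2$. On a shared class, $0\le U-u\le(N/k)e^{-\lambda(1-u)}$. So $U(3)\to3/(3+Z)$ as $k\to\infty$.

On the first class, $U$ is at least the total weight of the absent clients. For every $s\ge0$, therefore,
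$$U(s)\ge\frac{(N-1)e^{-\lambda}}{1+(N-1)e^{-\lambda}}=\frac{e^3}{e^3+Z}>\frac{3\sqrt3}{3+Z},$$
where the last inequality uses $Z\ge3$. For large $k$, it follows that $s(Z^2U^2-\kappa)>0$ on this class for all $s>0$. Lemma 10 forces $s=0$ there. ∎

**Effect of Aggregation Rule Choices.** Replacing the softmax with another smooth average cannot restore exactness.

**Proposition 9.** *Let $\mathcal A:[0,1]^N\to[0,1]$ be $C^2$ with $\mathcal A(t,\dots,t)=t$. For some client densities, $p_{\max}$ does not minimize (1) when $D_\lambda$ is replaced by $\mathcal A(D_1^*,\dots,D_N^*)$.*

*Proof.* Put $U(\mathbf u)=1-\mathcal A(\mathbf 1-\mathbf u)$. The derivative of $(\gamma+s)U^2$ at $s=1$ is the $C^1$ function
$$\Psi(\mathbf u)=U^2+2(1+\gamma)U\sum_iu_i(1-u_i)\partial_iU.$$
On the diagonal it equals $\phi(t)=t^2+2(1+\gamma)t^2(1-t)$, and $\phi'>0$ on $(0,\frac12)$.

Take any $Z\in(1,N)$ and any $\mathbf r\in(0,1]^N$ with maximum $1$. As in Section 4.1, build a family from cubes carrying the cyclic shifts of $\mathbf r$, of $(1,\dots,1)$ and of $(1,0,\dots,0)$. Give the three types positive masses such that $\mathbb E\sum_ir_i=N/Z$. This is possible because $1<N/Z<N$.

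If $p$ is optimal for this family, moving mass between the first two types shows that $\Psi(\mathbf u)=\phi(\min_iu_i)$, where $u_i=1/(1+Zr_i)$. If $p$ were optimal for every family, this identity would hold on the open set
$$\{\mathbf u\in(0,1)^N:\tfrac1{N+1}<\min_iu_i<\tfrac12\}.$$
Its right side is not differentiable on the diagonal, a contradiction. ∎

### 4.3 Limitations

Three restrictions remain. i) Like Theorem 2 of [11], our results concern global optima with optimal discriminators and an unrestricted generator. They do not describe finite samples, or the trajectories and fixed points of alternating gradient updates. ii) The absolute constants are large, so Theorem 5 gives no numerical guarantee at the value $\beta=0.1$ used in [11]. Sharpness is proved only for $\delta\le\delta_0$ and $\frac43\le Z\le\frac{2N}3$. iii) For the standard GAN we prove only the upper bounds.

## 5. Conclusion

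We extended the global optimality theorem for F2U to F2A and determined the worst-case error for both fixed and learned $\lambda$. A logarithmic value of $\lambda$ already preserves every class. Learning $\lambda$ controls the variance term that makes a fixed softmax less accurate. It remains open whether this advantage persists with discriminators trained on finite data.

## Appendix A. On the Existence of Global Optima

**Lemma 10.** *For $0\le\lambda<\infty$, the objective $\mathcal L_\lambda$ has a minimizer. Moreover, there is $\kappa<Z^2$ such that every minimizer has $q_0=0$ and*
$$s(x)\in\operatorname*{arg\,min}_{s\ge0}\,\{F(s)-\kappa s\}\qquad\text{for a.e. }x\text{ with }p(x)>0.$$
*The learned setting also has a global minimizer.*

*Proof.* The function $F$ is continuous in $s$ and measurable in $x$, and $F(0)\le Z^2$. For $\kappa<Z^2$, we have $F(s)-\kappa s\ge f(s)-\kappa s\to\infty$ as $s\to\infty$. So the pointwise minimizers form a nonempty compact set, bounded uniformly in $x$.

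Let $s_\kappa(x)$ be the largest of them. It is measurable, because $s_\kappa\ge a$ holds exactly when the infima over $[a,\infty)$ and $[0,\infty)$ agree. Adding the optimality inequalities for two multipliers shows that $s_\kappa$ is nondecreasing in $\kappa$. For $\kappa<0$, we have $s_\kappa\le Z^2/|\kappa|$.

We claim that $\mathbb Es_\kappa\ge1$ for some $\kappa<Z^2$. Otherwise $s_*=\lim_{\kappa\uparrow Z^2}s_\kappa$ satisfies $\mathbb Es_*\le1$. By continuity, for a.e. $x$ it minimizes
$$F(s)-Z^2s=Z^2\big[\gamma-(\gamma+s)(1-U^2)\big].$$
As $s\to\infty$, we have $S_i\to1/N$ and $(\gamma+s)(1-U^2)\to\frac{2Z}N\sum_ir_i$. This limit has mean $2$. Hence
$$\mathbb E\big[(\gamma+s_*)(1-U(s_*)^2)\big]\ge2.$$
This forces $\gamma=1$, $\mathbb Es_*=1$ and $U(s_*)=0$ a.e. But $U(s)>0$ whenever $s>0$, so the claim holds.

Now let $\kappa=\inf\{\kappa'<Z^2:\mathbb Es_{\kappa'}\ge1\}$, which is finite. The one-sided limits $s^-$ and $s^+$ of $s_{\kappa'}$ at $\kappa$ both minimize $F-\kappa s$. Bounded convergence gives $\mathbb Es^-\le1\le\mathbb Es^+$.

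Use $s^+$ on $\{x_1\le a\}$ and $s^-$ elsewhere. By the intermediate value theorem, some $a\in[-\infty,\infty]$ gives a function $\tilde s$ with mean one. For every density $q$,
$$2Z^2\mathcal L_\lambda(q)-\kappa=\mathbb E[F-\kappa s]+(Z^2-\kappa)q_0.$$
The density $\tilde sp$ minimizes the first term pointwise and makes the second vanish. It is therefore a minimizer, and every other minimizer must have both properties.

Finally, $|\partial_\lambda\mathcal L_\lambda(q)|\le2$ for all $q$. Thus $\min_q\mathcal L_\lambda(q)+\beta\lambda^2$ is continuous in $\lambda$ and tends to infinity, so it attains its minimum. ∎

## Appendix B. Upper Bounds with the Standard GAN

For the cross-entropy loss, the F2A objective is $\mathcal L^{\rm CE}_\lambda(q)=\int q\log(1-D_\lambda)$. We show that any global minimizer obeys the bound of Theorem 5 for fixed $\lambda$. For learned $\lambda$, any global minimizer obeys
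$$\mathrm{TV}(q,p)\le C(\beta Z^2H^2)^{1/3}.$$

Redefine
$$F=s\log U,\qquad f=s\log u,\qquad R=s\log(U/u),\qquad\nu=sV/U,$$
all equal to $0$ at $s=0$. Put $\Delta=\mathcal L^{\rm CE}_\lambda(q)-f(1)$. We check each ingredient of the proof of Theorem 5.

First, $f''=Z^2/(s(s+Z)^2)$ is positive, and it is at least $\frac1{14}$ on $[\frac12,\frac32]$. Mass on $\{p=0\}$ costs $0=\lim_{s\to\infty}f(s)/s$. So (3) holds with $-f'(1)$ in place of $Z^2-f'(1)$, and Lemma 1 follows as before.

Second,
$$R'=\log\frac Uu+\frac{sg'-(1-u)g}U .$$
Since $|sg'|\le g+\lambda V$ and $g/U\le\log(U/u)$, Lemma 2 holds. Hence Lemma 3 holds too.

Third, $U\ge u\ge1/(3Z)$ on $[\frac12,\frac32]$. This gives $R(1)\le3M_1$ and $\lambda\nu\le\frac92(H/\delta)M_2$ under the hypotheses of Lemma 4. That lemma now follows from (6).

Finally, $V\le U$ gives $\nu\le s$, which justifies differentiation in $\lambda$. In the learned setting, take $\delta=(\beta Z^2H^2/2)^{1/3}$ and $\Lambda=ZH/\delta$. Then $\beta\lambda^2=2\delta(\lambda/\Lambda)^2$, and the proof of Theorem 5 applies.
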